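# Agnostic Learning of Bounded-Treewidth Models via the Chain Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Graphical models of bounded treewidth are a standard way to represent high-dimensional distributions while keeping inference efficient. However, finding the best such model is NP-hard already for treewidth two. Existing efficient learners need the graph, assume that the model is nearly correct, or pay an approximation factor. In this paper, we remove these restrictions by allowing the learner to return any distribution that can be evaluated and sampled efficiently. Given samples from an arbitrary distribution on $n$ variables with $m$ values each, our algorithm matches the Kullback–Leibler divergence of the best model of treewidth $k$ up to an additive $\varepsilon$. It runs in polynomial time for fixed $k$ and uses $\tilde O(nm^{k+1}/\varepsilon)$ samples, a rate that is optimal up to logarithmic factors. The algorithm never selects a graph. It maintains polynomially many small mixtures, each ranging over single applications of the chain rule. We give guarantees for exact marginals, for individual sequences, and for finite samples.

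## 1 Introduction

Estimating a joint distribution over many variables is a basic task in machine learning, and it is only feasible under structural restrictions. *Graphical models* (Lauritzen 1996) express these restrictions through a graph. The cost of exact inference is governed by the *treewidth* of that graph, so it is natural to approximate an unknown distribution by a model of small treewidth.

For treewidth one, the best approximation is given by a maximum spanning tree (Chow and Liu 1968). This holds even when the data do not come from a tree. For every larger treewidth, the corresponding optimization problem is NP-hard (Karger and Srebro 2001; Srebro 2003).

This hardness concerns finding the graph. It leaves open whether the class is efficiently *agnostically learnable*. That is, given samples from an arbitrary distribution $P$, can we compute in polynomial time a distribution $\hat P$, with an efficient evaluator and sampler, such that

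$$\mathrm{KL}(P\|\hat P)\le \min_{Q\text{ of treewidth}\le k}\mathrm{KL}(P\|Q)+\varepsilon\ ?\tag{1}$$

Bhattacharyya et al. (2024) obtain such guarantees for trees, for Bayesian networks with a *given* chordal skeleton, and for moral graphs with a bounded vertex cover. They point out that no hardness result explains the need for a given skeleton. To our knowledge, (1) has remained open for every $k\ge2$.

**Contributions.** We answer the question affirmatively for every fixed $k$. Section 2 reviews earlier work and Section 3 fixes the notation. In Section 4, we first show that, given exact marginals, a linear program yields a distribution satisfying (1) with $\varepsilon=0$. We then introduce an online algorithm, *Chain-Rule Weighting* (CRW). On every sequence, its log-loss exceeds the best BIC score of a bounded-treewidth network by a term that is nearly linear in $n$ and independent of the length of the sequence. In Section 5, we deduce that $\tilde O(nm^{k+1}/\varepsilon)$ samples suffice for (1), both in expectation and with high probability, and we prove a matching lower bound on the expected error. Polytrees and chordal networks of bounded in-degree with *unknown* skeleton follow as special cases.

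## 2 Related Works

This section reviews the available guarantees and the techniques on which our proofs build.

**Maximum-Likelihood Structure Learning.** Karger and Srebro (2001) approximate the gain in log-likelihood over the independent model within a factor that depends on $k$. This does not bound the divergence by any multiple of the optimal divergence. Hardness also holds for polytrees (Dasgupta 1999) and for Bayesian networks of bounded treewidth (Korhonen and Parviainen 2013). Harviainen, Sommer, and Sorge (2026) give recent exact and approximation algorithms for polytrees. Kumar and Bach (2013) propose a convex relaxation followed by rounding, without a guarantee of the form (1).

**Finite-Sample Guarantees.** The Chow–Liu algorithm is analysed by Daskalakis and Pan (2021) and Bhattacharyya et al. (2023). For larger treewidth, Narasimhan and Bilmes (2004) and Chechetka and Guestrin (2007) search for approximate conditional independences. Their bounds multiply the misspecification by a factor that grows with $n$. Choo et al. (2024) learn polytrees of in-degree $d$ from $\tilde O(nm^{d+1}/\varepsilon)$ samples when the model is correct and the skeleton is known.

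The closest work is that of Bhattacharyya et al. (2024), who run exponential weights over structures. For a known chordal skeleton and constant confidence, their agnostic learners use $\tilde O(n^3/\varepsilon^2+nm^{d+1}/\varepsilon)$ samples in the proper case and $\tilde O(n^4/\varepsilon^4+nm^{d+1}/\varepsilon)$ in the improper case. Their method for general unknown graphs is computationally inefficient. As in Meilă and Jaakkola (2006), efficiency depends on computing a weighted sum over all structures. Our algorithms avoid this sum.

**Inference and Online Prediction.** Our linear program is the flow relaxation of a directed Steiner tree problem (Wong 1984). We attain its fractional value without rounding, in analogy with network coding (Ahlswede et al. 2000). Entropy bounds built from conditional entropies appear in Globerson and Jaakkola (2007). The analysis of CRW uses arc reversal (Shachter 1986) and tree contraction (Miller and Reif 1985), which Delcher et al. (1996) applied to inference in a known network. Networks of locally trained mixtures appear in context-tree weighting (Willems, Shtarkov, and Tjalkens 1995) and gated linear networks (Veness et al. 2021).

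## 3 Preliminaries

**Distributions.** We consider $n$ variables indexed by $[n]=\{1,\dots,n\}$, with values in an alphabet $\Sigma$ of size $m\ge2$, and an integer $1\le k<n$. We write $x_A$ for the coordinates of $x$ in $A$, $x_{<v}$ for $x_{[v-1]}$, and $u$ for the singleton $\{u\}$. The symbols $H$, $I$ and $\mathrm{KL}$ denote entropy, mutual information and Kullback–Leibler divergence, in nats.

A distribution is *tractable* if its conditionals $\hat P(x_v\mid x_{<v})$ can be computed with $(nm)^{O(k)}$ arithmetic operations, times a polynomial in the number of samples. A tractable distribution can be both evaluated and sampled. The notation $\tilde O$ hides factors polylogarithmic in $nm^k/(\varepsilon\delta)$, where $\delta$ is the failure probability.

**Graphical Model.** A distribution $Q$ *factorizes* over a directed acyclic graph (DAG) $G$ if $Q(x)=\prod_uQ(x_u\mid x_{\mathrm{pa}(u)})$. The number of free parameters is

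$$\dim(G)=\sum_u(m-1)\,m^{|\mathrm{pa}(u)|}.$$

The *width* of $G$ is the treewidth of its moral graph, in which each family $u\cup\mathrm{pa}(u)$ is a clique. Let $\mathcal T_k$ be the set of distributions that factorize over some DAG of width at most $k$. It contains every normalized product of nonnegative clique potentials on a graph of treewidth at most $k$. We set $\mathrm{OPT}_k(P)=\min_{Q\in\mathcal T_k}\mathrm{KL}(P\|Q)$.

We use two standard facts about triangulation (see Lauritzen 1996). First, if $G$ has width at most $k$, its moral graph has a supergraph $G^+$ with an *elimination order*. In this order, the later neighbours $N(u)$ of each vertex $u$ form a clique of size at most $k$. Second, every $Q$ that factorizes over $G$ satisfies $Q(x)=\prod_uQ(x_u\mid x_{N(u)})$.

We call $B_u=u\cup N(u)$ the *bag* of $u$. The *elimination tree* is rooted at the last vertex. The parent $p(u)$ of any other vertex is the first element of $N(u)$, or the root if $N(u)$ is empty. Therefore

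$$B_u\cap B_{p(u)}=N(u).\tag{2}$$

**Online Prediction.** At round $t$, a forecaster announces a distribution $\hat Q_t$, observes $x^t$, and suffers the loss $-\ln\hat Q_t(x^t)$. The Krichevsky–Trofimov (KT) forecaster predicts each symbol with probability proportional to its past count plus $1/2$. On any sequence of length $T\ge1$ over $\Sigma$, its total loss exceeds that of any fixed distribution by at most

$$\tfrac{m-1}{2}\ln T+\ln m\tag{3}$$

(Krichevsky and Trofimov 1981; Tjalkens, Shtarkov, and Willems 1993).

## 4 The Chain Rule for Learning without a Graph

We first treat the case in which the marginals of $P$ are known exactly (Section 4.1). We then give an online algorithm that needs no distributional assumption (Section 4.2). The longer proofs are deferred to Appendix A.

### 4.1 Error Bound with Exact Marginals

Consider the directed graph whose nodes are the subsets of $[n]$ of size at most $k+1$. A *forward* arc $(u|A)$ goes from $A$ to $A\cup u$, where $u\notin A$, and has capacity $c_{u|A}\ge0$. A *backward* arc deletes one variable and has unlimited capacity. We call $c$ *feasible* if, separately for each $v\in[n]$, it supports a unit flow from $\emptyset$ to $\{v\}$. Minimizing

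$$\mathrm{cost}(c)=\sum_{(u|A)}c_{u|A}\,H(X_u\mid X_A),\qquad X\sim P,$$

over feasible $c$ is a linear program of size $n^{O(k)}$.

**Theorem 1.** *Let $P$ be any distribution on $\Sigma^n$. From a feasible $c$ and the marginals of $P$ on $k+1$ variables, one can construct a tractable distribution $\hat P$ with*

$$\mathrm{KL}(P\|\hat P)\le\mathrm{cost}(c)-H(X).$$

*If $c$ is optimal, the right-hand side is at most $\mathrm{OPT}_k(P)$.*

When $P$ is the empirical distribution of a dataset, the likelihood of $\hat P$ is therefore at least that of the maximum-likelihood model in $\mathcal T_k$. Solving the program to additive accuracy $\varepsilon$ adds $\varepsilon$ to the bound.

**Remark 1 (About the flow constraints).** The chain rule explains why separate flows suffice. Along a path from $\emptyset$ to $\{v\}$, the quantity $I(X_v;X_A\mid X_{<v})$ goes from $0$ to $H(X_v\mid X_{<v})$. A forward arc increases it by $I(X_v;X_u\mid X_A,X_{<v})$, and a backward arc cannot increase it. The same additive accounting is used for greedy feature selection by Bonetti, Metelli, and Restelli (2023). For a fixed arc, the increments over all targets $v$ sum to $H(X_u\mid X_A)$. One payment for the arc thus serves every target, which gives $H(X)\le\mathrm{cost}(c)$.

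### 4.2 Algorithm

Plugging estimated entropies into the linear program leads to a sample size quadratic in $1/\varepsilon$. To obtain the optimal rate, we replace optimization by local mixing. We fix

$$K=5k+6,\qquad J=\lceil n(k+4+7\ln 2n)\rceil,\qquad \Lambda=nJ.$$

**Terms and Moves.** The variables are predicted in the order $1,\dots,n$, and *stage* $v$ predicts $x_v$. A *term* is a pair $(U|A)$ of disjoint subsets of $[n]$ with $|U\cup A|\le K$. There are at most $S=(2n+1)^K$ terms.

A term is *active* at stage $v$ if $U\cap[v-1]=\emptyset$. A *kernel* for it is a positive function on $\Sigma^n$ that depends only on the coordinates in $U\cup A\cup[v-1]$ and sums to one over $x_U$. If $U=\emptyset$, the term is *trivial*, and its only kernel is the constant $1$.

A *move* at stage $v$ is a rule between active terms,

$$(U_1|A_1),\ (U_2|A_2)\ \longrightarrow\ (W_1|A),\ (W_2|A\cup W_1),$$

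where $U_1,U_2$ and $W_1,W_2$ are two partitions of the same set, with empty parts allowed, and

$$A_1\subseteq A\cup[v-1],\qquad A_2\subseteq A\cup U_1\cup[v-1].\tag{4}$$

Given kernels $f_1,f_2$ for the inputs, the move assigns to its outputs the functions

$$g_1=\sum_{x_{W_2}}f_1f_2,\qquad g_2=\frac{f_1f_2}{g_1}.\tag{5}$$

A move is thus one application of the chain rule. It is determined by its inputs and its first output, so each stage has at most $S^3$ moves.

**Chain-Rule Weighting.** CRW has layers $\ell=1,\dots,\Lambda$, and layer $\ell$ belongs to stage $\lceil\ell/J\rceil$. For each layer and each active term $\tau$, it maintains a mixture $f^\ell_\tau$ of two kinds of *options*:

- The *copy* option is $f^{\ell-1}_\tau$. Its initial weight is $\Lambda/(\Lambda+1)$.
- Each occurrence of $\tau$ as an output of a move of the stage gives one option, computed by (5) from layer $\ell-1$. These options share the remaining initial weight equally.

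Every term is the output of some move, since it can be paired with a trivial input. Each option of the second kind has initial weight at least $e^{-\lambda}$, where

$$\lambda=\ln\big(2S^3(\Lambda+1)\big)=O(k\ln n).$$

Layer $0$ holds *base forecasters*. For each $u$ and each $A\not\ni u$ with $|A|\le k$, a base forecaster supplies a positive conditional distribution $b^t_{u|A}(x_u\mid x_A)$ before round $t$.

> **Algorithm 1: Chain-Rule Weighting (CRW)**
>
> **Input:** width $k$; base forecasters; a sequence $x^1,x^2,\dots$
>
> **Output:** distributions $\hat Q_1,\hat Q_2,\dots$
>
> Initialize the weights $\omega^\ell_\tau(o)$ as above. At each round $t$:
>
> 1. Set $f^0_{u|A}=b^t_{u|A}$ for $|A|\le k$, and $f^0_{U|A}=m^{-|U|}$ for all other terms.
> 2. For $\ell=1,\dots,\Lambda$ and each active $\tau$, define $f^\ell_\tau=\sum_o\omega^\ell_\tau(o)\,g_o$, where $g_o$ is the function of option $o$.
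> 3. Announce $\hat Q_t=\prod_{v=1}^nf^{vJ}_{v|\emptyset}$.
> 4. Observe $x^t$. Simultaneously multiply every weight $\omega^\ell_\tau(o)$ by $g_o(x^t)/f^\ell_\tau(x^t)$.

Let $L^\ell_\tau$ be the sum of $-\ln f^\ell_\tau(x^t)$ over rounds $t=1,\dots,T$, where each round uses its own function $f^\ell_\tau$. The next lemma shows that these cumulative losses obey the chain rule up to an error that does not depend on $T$.

**Lemma 1.** *Each $\hat Q_t$ is a tractable distribution, and each round takes $(nm)^{O(k)}$ arithmetic operations. For every layer $\ell$, every active term $\tau$, and every move $\tau_1,\tau_2\to\sigma_1,\sigma_2$ of the stage of $\ell$,*

$$L^\ell_\tau\le L^{\ell-1}_\tau+\frac1\Lambda,\qquad L^\ell_{\sigma_1}+L^\ell_{\sigma_2}\le L^{\ell-1}_{\tau_1}+L^{\ell-1}_{\tau_2}+2\lambda.\tag{6}$$

It remains to show that few moves convert any network of small width into the order $1,\dots,n$. A *derivation* for a DAG $G$ starts with the *live* terms $(u|\mathrm{pa}(u))$, $u\in[n]$. At each stage $v$, it applies a sequence of moves of that stage, each replacing its live inputs by its outputs. Trivial terms may be created or discarded freely. At the end of the stage, $(v|\emptyset)$ must be live, and it is removed.

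Moves preserve the union of the left sides. Hence, during stage $v$, the left sides of the live terms partition $\{v,\dots,n\}$.

**Lemma 2.** *Every DAG of width at most $k$ has a derivation with at most $J$ moves in total.*

The algorithm does not need to find this derivation, because (6) holds for all moves at once. This gives our main result.

**Theorem 2.** *Let $\Gamma=n+2J\lambda=O\big(kn(k+\ln n)\ln n\big)$. For every sequence $x^1,\dots,x^T$ and every DAG $G$ of width at most $k$, CRW satisfies*

$$\sum_{t=1}^T\ln\frac1{\hat Q_t(x^t)}\le\sum_{u=1}^n\sum_{t=1}^T\ln\frac1{b^t_{u|\mathrm{pa}(u)}(x^t)}+\Gamma.\tag{7}$$

*Suppose that each $b_{u|A}$ runs a separate KT forecaster for each value of $x_A$. Then, for every $Q$ that factorizes over $G$,*

$$\sum_{t=1}^T\ln\frac{Q(x^t)}{\hat Q_t(x^t)}\le R_T(G):=\dim(G)\Big(\frac12\ln T+1\Big)+\Gamma.\tag{8}$$

*Proof.* Take the derivation of Lemma 2. Assign the moves of each stage, in order, to distinct layers of that stage. Let $\Psi_\ell$ be the sum of $L^\ell_\tau$ over the terms that are live after layer $\ell$, plus $L^{vJ}_{v|\emptyset}$ for each term $(v|\emptyset)$ already removed. Trivial terms have zero loss.

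The value $\Psi_0$ is the double sum in (7), and $\Psi_\Lambda$ is the left-hand side of (7). At most $n$ nontrivial terms are live at any time. By (6), each layer increases $\Psi$ by at most $n/\Lambda$, plus $2\lambda$ if it carries a move. Summing over the layers gives (7).

For (8), apply (3) to each variable and each observed value of its parents, and use $\ln m\le m-1$. ∎

The negative maximum log-likelihood plus $\frac12\dim(G)\ln T$ is the BIC score of $G$. Thus the loss of CRW is at most this score plus $\dim(G)+\Gamma$, simultaneously for all $G$ of width at most $k$.

**Remark 2 (About the base forecasters).** Inequality (7) allows the base forecasters to use the past in any way. For a time series, each can be a Bayesian mixture of KT forecasters over all sets of at most $s$ additional parents from the last $h$ time steps. For fixed $s$, CRW then competes in polynomial time with dynamic networks whose contemporaneous graph has width at most $k$. The dimension now counts the lagged parents, and their selection adds $ns\ln(nh+1)$ to the regret. The graph unrolled over time may have large treewidth.

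**Remark 3 (About numerical precision).** CRW only adds, multiplies and divides positive numbers. Each operation at most doubles the largest error in the logarithm of a stored value, before rounding. Floating-point numbers with polynomially many bits therefore suffice.

## 5 Distribution Estimation and Finite-Sample Analysis

We now assume independent samples from an arbitrary distribution $P$, and we run CRW with KT base forecasters.

**Estimators.** The first estimator is the progressive mixture $\bar Q=\frac1T\sum_{t\le T}\hat Q_t$ (see Yang and Barron 1999). Such mixtures can have poor deviations under misspecification (Audibert 2007). We therefore define a second estimator $\hat P$, which uses $(r+1)T$ samples, where $r=\lceil\log_2(2/\delta)\rceil$.

First, run CRW on $r$ independent batches of size $T$. Replace each announced distribution $\hat Q$ by $(T\hat Q+m^{-n})/(T+1)$, and call the resulting candidates $Q_1,\dots,Q_{rT}$. On the last batch, start from uniform weights $\pi_1$ and set

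$$P_t=\sum_j\pi_{t,j}Q_j,\qquad \pi_{t+1,j}=\frac{\pi_{t,j}}2\Big(1+\frac{Q_j(x^t)}{P_t(x^t)}\Big).\tag{9}$$

The output is $\hat P=\frac1T\sum_{t\le T}P_t$. Update (9) is Soft-Bayes with rate $1/2$ (Orseau, Lattimore, and Legg 2017). Its use for deviation bounds follows the shifted-loss method of van der Hoeven, Zhivotovskiy, and Cesa-Bianchi (2023). Both estimators are mixtures of polynomially many tractable distributions, so they are tractable.

**Finite-Sample Bound.** The following result needs no positivity, faithfulness or degree assumption.

**Theorem 3.** *Let $P$ be any distribution on $\Sigma^n$, and let $Q$ factorize over a DAG $G$ of width at most $k$. Then*

$$\mathbb E\,\mathrm{KL}(P\|\bar Q)\le\mathrm{KL}(P\|Q)+\frac{R_T(G)}T.$$

*Moreover, with $\beta=n\ln m+\ln(T+1)$ and with probability at least $1-\delta$,*

$$\mathrm{KL}(P\|\hat P)\le\mathrm{KL}(P\|Q)+\frac{2R_T(G)+1+2\ln(rT)+(16+8\beta)\ln(2/\delta)}T.$$

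**Corollary 1.** *With $\tilde O(nm^{k+1}/\varepsilon)$ samples and $(nm)^{O(k)}\,\mathrm{poly}(1/\varepsilon,\ln(1/\delta))$ time, the estimator satisfies $\mathrm{KL}(P\|\hat P)\le\mathrm{OPT}_k(P)+\varepsilon$ with probability at least $1-\delta$.*

*For fixed $d$, the class of all Bayesian networks with in-degree at most $d$ and an unknown chordal skeleton is agnostically learnable in polynomial time from $\tilde O(nm^{d+1}/\varepsilon)$ samples. This class includes the polytrees of in-degree at most $d$.*

*Proof.* A DAG of width at most $k$ has $\dim(G)\le nm^{k+1}$. Since $k^2=O(m^{k+1})$, the first claim follows from Theorem 3.

If the in-degree is at most $d$, every clique of the skeleton has at most $d+1$ vertices. A chordal skeleton then has a tree decomposition with bags of at most that size. Adding to each bag the parents of its members gives a tree decomposition of the moral graph, so the width is at most $k=d^2+2d$. Apply Theorem 3 with $\dim(G)\le nm^{d+1}$ and $k^2=O(m^{d+1})$. ∎

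**Lower Bound.** The rate cannot be improved beyond logarithmic factors, even when the model is correct, the graph is known, and computation is unlimited. The argument is a standard Bayes-risk computation, which we include for completeness.

**Theorem 4.** *For every estimator $\tilde P$ based on $T$ samples,*

$$\sup_{P\in\mathcal T_k}\mathbb E\,\mathrm{KL}(P\|\tilde P)\ge\frac{(n-k)\,m^{k+1}}{6\,(T+m^{k+1})}.$$

For $n\ge2k$ and $T\ge m^{k+1}$, the right-hand side is $\Omega(nm^{k+1}/T)$.

## 6 Conclusions and Future Developments

We showed that graphical models of bounded treewidth with unknown structure are agnostically learnable in polynomial time, with approximation factor one and a nearly optimal number of samples. The guarantee follows from a regret bound that holds for every individual sequence.

The learner is improper, as the NP-hardness of graph selection leads one to expect. It returns an evaluator and a sampler, and we do not claim that arbitrary marginals of its output can be computed efficiently. Obtaining that property is a natural next question. The exponent of the running time is also large and has not been optimized, and we report no experiments. Finally, for fixed $k$ the term $\Gamma$ is $O(n\ln^2n)$, while an inefficient mixture over all graphs pays $O(n\ln n)$. We do not know whether an efficient algorithm can avoid the extra logarithm.

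## References

- Ahlswede, R.; Cai, N.; Li, S.-Y. R.; and Yeung, R. W. 2000. Network information flow. *IEEE Trans. Inf. Theory*.
- Audibert, J.-Y. 2007. Progressive mixture rules are deviation suboptimal. *NIPS*.
- Bhattacharyya, A.; Gayen, S.; George John, P.; Sen, S.; and Vinodchandran, N. V. 2024. Distribution learning meets graph structure sampling. arXiv:2405.07914.
- Bhattacharyya, A.; Gayen, S.; Price, E.; Tan, V. Y. F.; and Vinodchandran, N. V. 2023. Near-optimal learning of tree-structured distributions by Chow and Liu. *SIAM J. Comput.*
- Bonetti, P.; Metelli, A. M.; and Restelli, M. 2023. Causal feature selection via transfer entropy. arXiv:2310.11059.
- Chechetka, A.; and Guestrin, C. 2007. Efficient principled learning of thin junction trees. *NIPS*.
- Choo, D.; Yang, J. Q.; Bhattacharyya, A.; and Canonne, C. L. 2024. Learning bounded-degree polytrees with known skeleton. *ALT*.
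- Chow, C. K.; and Liu, C. N. 1968. Approximating discrete probability distributions with dependence trees. *IEEE Trans. Inf. Theory*.
- Dasgupta, S. 1999. Learning polytrees. *UAI*.
-askalakis, C.; and Pan, Q. 2021. Sample-optimal and efficient learning of tree Ising models. *STOC*.
- Delcher, A. L.; Grove, A. J.; Kasif, S.; and Pearl, J. 1996. Logarithmic-time updates and queries in probabilistic networks. *JAIR*.
- Globerson, A.; and Jaakkola, T. 2007. Approximate inference using conditional entropy decompositions. *AISTATS*.
- Harviainen, J.; Sommer, F.; and Sorge, M. 2026. Exact and approximate algorithms for polytree learning. arXiv:2605.03622.
- Karger, D.; and Srebro, N. 2001. Learning Markov networks: maximum bounded tree-width graphs. *SODA*.
- Korhonen, J. H.; and Parviainen, P. 2013. Exact learning of bounded tree-width Bayesian networks. *AISTATS*.
- Krichevsky, R.; and Trofimov, V. 1981. The performance of universal encoding. *IEEE Trans. Inf. Theory*.
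- Kumar, K. S. S.; and Bach, F. 2013. Convex relaxations for learning bounded-treewidth decomposable graphs. *ICML*.
- Lauritzen, S. L. 1996. *Graphical Models*. Oxford University Press.
- Meilă, M.; and Jaakkola, T. 2006. Tractable Bayesian learning of tree belief networks. *Statistics and Computing*.
- Miller, G. L.; and Reif, J. H. 1985. Parallel tree contraction and its application. *FOCS*.
- Narasimhan, M.; and Bilmes, J. 2004. PAC-learning bounded tree-width graphical models. *UAI*.
- Orseau, L.; Lattimore, T.; and Legg, S. 2017. Soft-Bayes: Prod for mixtures of experts with log-loss. *ALT*.
- Shachter, R. D. 1986. Evaluating influence diagrams. *Operations Research*.
- Srebro, N. 2003. Maximum likelihood bounded tree-width Markov networks. *Artificial Intelligence*.
- Tjalkens, T. J.; Shtarkov, Y. M.; and Willems, F. M. J. 1993. Sequential weighting algorithms for multi-alphabet sources. *Swedish–Russian Workshop on Information Theory*.
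- van der Hoeven, D.; Zhivotovskiy, N.; and Cesa-Bianchi, N. 2023. High-probability risk bounds via sequential predictors. Preprint.
- Veness, J.; et al. 2021. Gated linear networks. *AAAI*.
- Willems, F. M. J.; Shtarkov, Y. M.; and Tjalkens, T. J. 1995. The context-tree weighting method: basic properties. *IEEE Trans. Inf. Theory*.
- Wong, R. T. 1984. A dual ascent approach for Steiner tree problems on a directed graph. *Mathematical Programming*.
- Yang, Y.; and Barron, A. 1999. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*.

## A The Chain Rule for Learning without a Graph: Additional Proofs

This appendix contains the proofs omitted from Section 4.

### Proof of Theorem 1

Discard the forward arcs of zero capacity. For each target $v$, decompose its flow into $n^{O(k)}$ simple paths $\gamma$ with weights $\rho_\gamma>0$, ignoring cycles. The weights sum to one, and $\phi_e:=\sum_{\gamma\ni e}\rho_\gamma\le c_e$ for every forward arc $e$.

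For each forward arc $e=(u|A)$, we maintain a conditional probability table $q_e(y_u\mid y_A)$. Initially it is the conditional of $P$, chosen arbitrarily on contexts of probability zero. We process $v=1,\dots,n$ in order. When $v$ is processed, the tables depend only on $x_{<v}$.

*Prediction.* Let $\gamma=(A_0,\dots,A_s)$ be a path for $v$, so that $A_0=\emptyset$ and $A_s=\{v\}$. For $a\in\Sigma$, set $h^a_s(y)=\mathbb 1\{y_v=a\}$. Proceeding backwards, define

$$h^a_{i-1}=\begin{cases}h^a_i&\text{if step }i\text{ is a backward arc},\\[2pt] \sum_{y_u}q_e\,h^a_i&\text{if step }i\text{ is the forward arc }e=(u|A_{i-1}).\end{cases}$$

By induction, $h^a_i$ is nonnegative, depends only on $y_{A_i}$, and sums to one over $a$. In particular, $\nu_\gamma(a)=h^a_0$ is a distribution on $\Sigma$. We define

$$\hat P(a\mid x_{<v})=\sum_\gamma\rho_\gamma\,\nu_\gamma(a).$$

*Update.* Once $x_v$ is given, take $a=x_v$. For a forward arc $e$ at step $i$ of $\gamma$, let $q^\gamma_e=q_eh^a_i/h^a_{i-1}$. On contexts where the denominator vanishes, let $q_e^\gamma=q_e$. This is again a conditional probability table. Replace $q_e$ by the convex combination

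$$q'_e=\frac1{c_e}\Big((c_e-\phi_e)\,q_e+\sum_{\gamma\ni e}\rho_\gamma\,q^\gamma_e\Big).$$

All tables have at most $m^{k+1}$ entries, so $\hat P$ is tractable.

*Analysis.* Fix $x$ and define $\Phi=\prod_eq_e(x)^{c_e}$, with $\Phi'$ its value after the update. Suppose $\Phi>0$. Then $h^a_s(x)=1$, and $h^a_{i-1}(x)\ge q_e(x)h^a_i(x)$ on forward arcs. Hence all values $h^a_i(x)$ are positive, and their ratios telescope along each path:

$$\prod_{\text{forward }e\in\gamma}\frac{q^\gamma_e(x)}{q_e(x)}=\frac1{\nu_\gamma(x_v)}.$$

Two applications of the weighted AM–GM inequality give

$$\Phi'\ \ge\ \Phi\prod_\gamma\nu_\gamma(x_v)^{-\rho_\gamma}\ \ge\ \frac{\Phi}{\hat P(x_v\mid x_{<v})}.$$

The initial $\Phi$ is positive whenever $P(x)>0$, and the final $\Phi$ is at most one. For such $x$ we conclude that

$$\hat P(x)\ge\prod_{(u|A)}P(x_u\mid x_A)^{c_{u|A}}.$$

Taking logarithms and expectations under $P$ proves the first claim.

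For the second claim, let $Q\in\mathcal T_k$ and take an associated elimination tree. Give capacity one to the arcs $(u|N(u))$ and capacity zero to all other forward arcs. To reach $\{v\}$, start from $\emptyset$, add the root, and follow the tree down to $v$. By (2), we can pass from $B_{p(u)}$ to $N(u)$ by backward arcs, and then to $B_u$ by the arc $(u|N(u))$. Finally, we delete $N(v)$.

This walk uses each forward arc at most once, so the capacities are feasible. Their cost is

$$\sum_uH(X_u\mid X_{N(u)})\le\mathbb E_P[-\ln Q(X)]=H(X)+\mathrm{KL}(P\|Q).$$

Minimizing over $Q$ completes the proof. ∎

### Proof of Lemma 1

Consider a move at stage $v$, and let $Z=U_1\cup U_2$. Since the outputs are active terms, $Z$ is disjoint from $A\cup[v-1]$. By (4), the kernel $f_1$ does not depend on $x_{U_2}$, and $f_1f_2$ depends only on the coordinates in $Z\cup A\cup[v-1]$.

Summing first over $x_{U_2}$ and then over $x_{U_1}$ shows that $f_1f_2$ sums to one over $x_Z$. Therefore $g_1$ and $g_2$ in (5) are kernels for the outputs, and

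$$g_1g_2=f_1f_2.\tag{10}$$

A kernel remains a kernel at the next stage if its term stays active. Convex combinations of kernels are kernels, and the update keeps the weights positive with sum one. By induction, every $f^\ell_\tau$ is a kernel. In particular, $f^{vJ}_{v|\emptyset}$ is a conditional distribution of $x_v$ given $x_{<v}$, so $\hat Q_t$ is normalized.

To compute these conditionals, process the layers in order and substitute the known values $x_{<v}$ at stage $v$. Each kernel is then a table with at most $m^K$ entries. There are $\Lambda$ layers with at most $S^3$ moves each. Evaluation, sampling and updating thus take $(nm)^{O(k)}$ operations.

Now fix a layer $\ell$ and an active term $\tau$. Write $\omega_t(o)$ and $g_{o,t}$ for the weight and the function of option $o$ at round $t$. Multiplying the updates gives

$$1\ge\omega_{T+1}(o)=\omega_1(o)\,e^{L^\ell_\tau}\prod_{t=1}^Tg_{o,t}(x^t).$$

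Equivalently,

$$L^\ell_\tau\le\sum_{t=1}^T\ln\frac1{g_{o,t}(x^t)}+\ln\frac1{\omega_1(o)}.\tag{11}$$

This holds regardless of how the lower layers change between rounds.

For the copy option, the last term of (11) is $\ln(1+1/\Lambda)\le1/\Lambda$, which gives the first inequality in (6). For the second, apply (11) to both outputs of the move, add the results, and use (10) at each $x^t$. ∎

### Proof of Lemma 2

The derivation first converts $G$ into an elimination tree, then balances this tree, and finally extracts the variables in order. Steps 1 to 3 take place at stage $1$.

*Step 1: passing to the elimination tree.* Fix $G^+$ and an elimination order, and process the vertices in this order. We maintain the following invariant. Each unprocessed vertex $w$ has a live term $(w|A_w)$, the sets $A_w$ are the parent sets of a DAG on the unprocessed vertices, and each family $w\cup A_w$ is a clique of $G^+$.

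Let $u$ be the next vertex. Every such family that contains $u$ lies in $B_u$. While $u$ has a child, let $w$ be its first child in a topological order. Set $A=(A_u\cup A_w)\setminus u$ and apply the move

$$(u|A_u),\ (w|A_w)\ \longrightarrow\ (w|A),\ (u|A\cup w).$$

This is a valid move because $w\notin A_u$ and all the sets involved lie in $B_u$. The new families are subsets of the clique $B_u$. The new graph is acyclic, since placing $u$ immediately after $w$ gives a topological order for it.

Each move removes one child of $u$ and creates none. After at most $k$ moves, $u$ is a sink and $A_u\subseteq N(u)$. One further move, with a trivial second input, turns its term into $(u|N(u))$. The invariant then holds on the remaining vertices.

After at most $(k+1)n$ moves, the live terms are $(u|N(u))$ for $u\in[n]$.

*Step 2: a balanced hierarchy.* We make the elimination tree binary by replacing each node with more than two children by a chain of nodes with the same bag. The resulting tree has at most $2n$ nodes.

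For a node $z$, let $A_z$ be the intersection of its bag $B_z$ with the bag of its parent, with $A_z=\emptyset$ at the root. Let $U_z=B_z\setminus A_z$. By (2), we have $|U_z|\le1$, and the live terms are the $(U_z|A_z)$, up to trivial terms. The nodes whose bags contain a given variable $u$ form a connected subtree. Its top is the unique node with $U_z=\{u\}$.

A *cluster* is a connected set $C$ of nodes. Its *exits* are the nodes outside $C$ whose parents lie in $C$. Starting from the whole tree, we split each cluster with at least two nodes by deleting one edge. We call the upper part $C_1$ and the lower part $C_2$. There are two cases.

- **$C$ has at most two exits.** Descend from its top node, always to the child with the larger subtree inside $C$. Cut above the first subtree of size at most $3|C|/4$. That size is at least one and exceeds $(3|C|/4-1)/2$, so it is at least $|C|/4$. Both parts have at most $3|C|/4$ nodes and at most three exits.
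- **$C$ has three exits.** Take a lowest node of $C$ with at least two exits below it. Since the tree is binary, this node has exactly two exits below it, so it is not the top of $C$. Cut above it. Both parts have two exits.

The splits form a hierarchy whose leaves are single nodes. Along any branch, every split of the second kind is immediately preceded by one of the first kind. The depth of the hierarchy is therefore at most $2\log_{4/3}(2n)\le7\ln2n$.

*Step 3: rewriting the terms along the hierarchy.* For a cluster $C$ with top node $z$, let $\mathrm{In}(C)=A_z$. Let $\mathrm{Out}(C)$ be the set of variables in $\bigcup_{y\in C}U_y$ that also occur in a bag outside $C$. Each such variable occurs in the bag of an exit of $C$. Put $D_C=\mathrm{In}(C)\cup\mathrm{Out}(C)$.

For a split of $C$ into $C_1$ and $C_2$, the definitions give $\mathrm{In}(C)=\mathrm{In}(C_1)$ and $\mathrm{Out}(C)\subseteq\mathrm{Out}(C_1)\cup\mathrm{Out}(C_2)$. The three sets $\mathrm{In}(C)$, $\mathrm{Out}(C_1)$ and $\mathrm{Out}(C_2)$ are disjoint. Moreover,

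$$\mathrm{In}(C_2)\subseteq\mathrm{In}(C_1)\cup\mathrm{Out}(C_1).\tag{12}$$

Indeed, a variable of $\mathrm{In}(C_2)$ occurs in bags of both parts. Its topmost occurrence is either above $C_1$, which places it in $\mathrm{In}(C_1)$, or inside $C_1$, which places it in $\mathrm{Out}(C_1)$.

Define

$$W_C=\big(\mathrm{Out}(C_1)\cup\mathrm{Out}(C_2)\big)\setminus\mathrm{Out}(C).$$

For a leaf $C=\{z\}$, define $W_C=U_z\setminus\mathrm{Out}(C)$. Since $|U_z|\le1$, one of the terms $(\mathrm{Out}(C)|\mathrm{In}(C))$ and $(W_C|D_C)$ is then the live term $(U_z|A_z)$, and the other is trivial.

Working upwards through the hierarchy, apply at each split the move

$$(\mathrm{Out}(C_1)|\mathrm{In}(C_1)),\ (\mathrm{Out}(C_2)|\mathrm{In}(C_2))\ \longrightarrow\ (\mathrm{Out}(C)|\mathrm{In}(C)),\ (W_C|D_C).$$

Condition (4) follows from (12). The two parts have at most four exits in total, so

$$|D_C\cup W_C|=|\mathrm{In}(C)\cup\mathrm{Out}(C_1)\cup\mathrm{Out}(C_2)|\le5(k+1)=K-1.\tag{13}$$

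For the whole tree, both $\mathrm{In}$ and $\mathrm{Out}$ are empty. After at most $2n$ moves, the live terms are therefore the $(W_C|D_C)$, one for each cluster of the hierarchy. In particular, the sets $W_C$ partition $[n]$. By construction and (12),

$$D_{\mathrm{root}}=\emptyset,\qquad D_{C'}\subseteq D_C\cup W_C\quad\text{whenever }C'\text{ is a child of }C.\tag{14}$$

*Step 4: extracting the variables.* Write $W^v_C=W_C\setminus[v-1]$ and $D^v_C=D_C\setminus[v-1]$. We maintain the following invariant. Before $v$ is extracted, the live terms are one term $(W^v_C|A_C)$ for each cluster, with $A_C\subseteq D_C\cup[v-1]$. Step 3 establishes this for $v=1$.

Let $C_v$ be the cluster with $v\in W_{C_v}$. By (14), each $D_C$ is contained in the union of the sets $W$ of the proper ancestors of $C$. Hence $v\notin D_C$ when $C$ is $C_v$ or one of its ancestors.

For $C=C_v$, apply the stage-$v$ move

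$$(W^v_C|A_C),\ (\emptyset|\emptyset)\ \longrightarrow\ (v|D^v_C),\ (W^v_C\setminus v\,|\,D^v_C\cup v).$$

Then climb the hierarchy. When passing from $C'$ to its parent $C$, apply

$$(W^v_C|A_C),\ (v|D^v_{C'})\ \longrightarrow\ (v|D^v_C),\ (W^v_C\,|\,D^v_C\cup v).$$

Condition (4) holds by the invariant and (14). By (13), every term involves at most $K$ variables.

At the root we obtain $(v|\emptyset)$ and remove it. Since $D^v_C\cup v\subseteq D_C\cup[v]$, the invariant holds for $v+1$.

Each extraction uses at most $1+7\ln2n$ moves. The total number of moves is at most

$$(k+1)n+2n+n(1+7\ln2n)\le J.\qquad∎$$

## B Finite-Sample Analysis: Additional Proofs

This appendix contains the proofs omitted from Section 5.

### Proof of Theorem 3

We may assume that $\mathrm{KL}(P\|Q)$ is finite. Write $R=R_T(G)$, and define

$$Z_t=\ln\frac{Q(x^t)}{\hat Q_t(x^t)},\qquad \mu_t=\mathbb E[Z_t\mid x^1,\dots,x^{t-1}]=\mathrm{KL}(P\|\hat Q_t)-\mathrm{KL}(P\|Q).$$

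Taking expectations in (8) gives $\mathbb E\sum_t\mu_t\le R$. The first claim follows from the convexity of $\mathrm{KL}$ in its second argument.

*One candidate is good.* Consider a single run of CRW. Let $\zeta$ be the largest $s\in\{0,\dots,T\}$ such that $\mu_t>2R/T$ for all $t\le s$. The event $\{t\le\zeta\}$ is determined by $x^1,\dots,x^{t-1}$.

CRW does not depend on the horizon, so (8) applies to every prefix. Thus $\sum_{t\le\zeta}Z_t\le R$ always, and

$$R\ge\mathbb E\sum_{t\le\zeta}Z_t=\mathbb E\sum_{t\le\zeta}\mu_t\ge2R\,\Pr(\zeta=T).$$

With probability at least $1/2$, the run therefore announces a distribution with $\mu_t\le2R/T$. Mixing with the uniform distribution increases its divergence by at most $\ln(1+1/T)\le1/T$. Over $r$ independent runs, with probability at least $1-\delta/2$, some candidate $Q_j$ satisfies

$$\mathrm{KL}(P\|Q_j)\le\mathrm{KL}(P\|Q)+\frac{2R+1}T.\tag{15}$$

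*Aggregation.* Condition on the first $r$ batches and fix such a $j$. Update (9) keeps $\pi_t$ a probability vector. All candidates, and hence all $P_t$, take values in $[e^{-\beta},1]$. On the last batch, $z_t=\ln(Q_j(x^t)/P_t(x^t))$ therefore satisfies $|z_t|\le\beta$.

Define

$$g(z)=\ln\frac{1+e^z}2=\frac z2+\ln\cosh\frac z2.$$

Multiplying the updates (9) gives

$$\sum_{t=1}^Tg(z_t)=\ln\frac{\pi_{T+1,j}}{\pi_{1,j}}\le\ln(rT).\tag{16}$$

We have $|g(z)|\le|z|$. Integrating the inequality $\tanh y\ge y/(1+y)$ over $0\le y\le|z|/2$ also gives $\ln\cosh(z/2)\ge z^2/(8+4|z|)$.

Let $\eta=1/(8+4\beta)$. Using $e^{-y}\le1-y+y^2$ for $|y|\le1$, we obtain, for $|z|\le\beta$,

$$e^{-\eta g(z)}\le1-\frac{\eta z}2-\eta\ln\cosh\frac z2+\eta^2z^2\le1-\frac{\eta z}2.$$

The conditional mean of $z_t$ is $\xi_t=\mathrm{KL}(P\|P_t)-\mathrm{KL}(P\|Q_j)$. It follows that

$$\exp\Big(\eta\sum_{t\le s}\big(\xi_t/2-g(z_t)\big)\Big),\qquad s=0,\dots,T,$$

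is a nonnegative supermartingale that starts at one. By Markov's inequality and (16), with probability at least $1-\delta/2$,

$$\sum_{t=1}^T\xi_t\le2\ln(rT)+(16+8\beta)\ln(2/\delta).$$

Convexity gives $\mathrm{KL}(P\|\hat P)\le\mathrm{KL}(P\|Q_j)+\frac1T\sum_t\xi_t$. Combining this with (15) completes the proof. ∎

### Proof of Theorem 4

Let $X_1,\dots,X_k$ be independent and uniform. Given $X_{[k]}=c$, let the remaining variables be independent, with $X_u\sim\theta_{u,c}$. This network has width $k$. Draw the vectors $\theta_{u,c}$ independently and uniformly from the simplex. It suffices to bound the Bayes risk under this prior.

Let $T_c$ be the number of samples with context $c$. The posterior is a product of Dirichlet distributions. The parameters $\alpha_1,\dots,\alpha_m$ for $\theta_{u,c}$ are at least one and sum to $\alpha_0=T_c+m$.

The Bayes estimator is the posterior mean of $P$. By independence, it is obtained by replacing each $\theta_{u,c}$ with its posterior mean $\bar\theta_{u,c}$. Its risk is

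$$\sum_{u>k}m^{-k}\sum_c\mathbb E\,\mathrm{KL}(\theta_{u,c}\|\bar\theta_{u,c}).$$

Let $\psi$ be the digamma function, and let $\varphi(a)=\psi(a+1)-\ln a$. The standard bounds $\frac1{2a}-\frac1{12a^2}\le\varphi(a)\le\frac1{2a}$ give $\frac5{12}\le a\varphi(a)\le\frac12$ for $a\ge1$. For a Dirichlet vector $\theta$,

$$\mathbb E[\theta_i\ln\theta_i]=\frac{\alpha_i}{\alpha_0}\big(\psi(\alpha_i+1)-\psi(\alpha_0+1)\big).$$

The posterior expectation of $\mathrm{KL}(\theta_{u,c}\|\bar\theta_{u,c})$ is therefore

$$\frac{\sum_{i=1}^m\alpha_i\varphi(\alpha_i)-\alpha_0\varphi(\alpha_0)}{\alpha_0}\ \ge\ \frac{5m/12-1/2}{\alpha_0}\ \ge\ \frac m{6(T_c+m)},$$

where the last step uses $m\ge2$.

The average of $T_c$ over the $m^k$ contexts is $T/m^k$. By Jensen's inequality, the Bayes risk is at least

$$\frac{(n-k)\,m}{6\,(T/m^k+m)}=\frac{(n-k)\,m^{k+1}}{6\,(T+m^{k+1})}.\qquad∎$$
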